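# The Smallest Bias of a Bona Fide Density Estimator in Thick- and Thin-Slice Versions of Wicksell's Problem

Claude

*Autonomous unpublished manuscript*

Explicit inversion in Wicksell's problem can make the bias of a density estimator very small, but it produces negative values. We ask how small the bias can be if the estimator must be a probability density. Equivalently, how accurately can $n$ independent profile radii be converted into the radius of one sphere? We assume that sphere radii lie in a known compact interval away from 0, with density in a small $\beta$-Hölder neighborhood of a fixed $f_0$, and we integrate absolute bias over an interior interval $J$. If $f_0$ is positive on $J$ and the slice has thickness $2\mu>0$, the minimax bias is of exact order $n^{-\gamma}$, where
$$\gamma=\beta+\frac{\min\{\beta,(2\beta+2)/3\}}{\lfloor\mu_0/\mu\rfloor+1}$$
and $\mu_0$ is an explicit length determined by $f_0$ and $J$. The exponent is therefore a step function of thickness, with jumps at $\mu=\mu_0,\mu_0/2,\mu_0/3,\ldots$. For thin slices the order is $(n\log n)^{-\beta/2}$. If the slice is thick and $f_0$ instead vanishes on a subinterval of $J$ below the largest radius, the order is $n^{-\beta/(2\beta+1)}$, as large as the optimal estimation error.

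KEY WORDS: Bernoulli factory; Minimax bias; Nonnegative estimator; Simulation; Stereology; Thick slice; Thin slice; Undersmoothing.

## 1. INTRODUCTION

Spheres whose radii have density $f$ are embedded in a medium, and we observe the radii of their profiles in a slice of thickness $2\mu$. Feuerverger and Hall (2000) compared two ways of recovering $f$. Explicit inversion of a kernel estimator has a bias that can be reduced by undersmoothing, but the estimate need not be a density. Their implicit method always returns a density. In this article we ask how much bias is forced on an estimator by the requirement that it be *bona fide*, that is, nonnegative with unit integral.

There are two reasons for asking. First, when estimates from many specimens are averaged, variance disappears and bias remains. Second, if $\hat f$ is bona fide, then $E\hat f$ is the density of a radius drawn at random from $\hat f$. The integrated bias is thus the error made in simulating one sphere from $n$ profiles. If spheres were observed directly, this error could be made 0 by reporting one of the observations.

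With profiles, the answer depends on thickness in an unexpected way. Let $p(y)$ be the probability that a profile of radius $y$ comes from a sphere centered in the slice. Suppose that $f$ is $\beta$-smooth and positive on the interval of interest, and let $k$ be the least integer exceeding $\max(1/p)$ there. For $\beta\le2$ we show that the smallest attainable bias, in a local minimax sense, is of order $n^{-\beta k/(k-1)}$. The integer arises because the fine structure of $f$ appears in the data diluted by the factor $p$. To undo the dilution, a bona fide estimator must put mass on tight clusters of at least $1/p$ observations, and the tightest cluster of $k$ observations has width about $n^{-k/(k-1)}$. We also find the exact order for $\beta>2$, for thin slices, and for thick slices when $f$ has a gap in its support.

The thin-slice model is due to Wicksell (1925), and the thick-slice model to Bach (1967) and Goldsmith (1967). Hall and Smith (1988) obtained optimal mean squared error rates for thin slices, and van Es and Hoogendoorn (1990) drew attention to negativity. Groeneboom and Jongbloed (1995) and Gili, Jongbloed, and van der Vaart (2023) studied isotonic estimators of the distribution function. These results concern total error, for which the constraint costs little, since negative estimates can be corrected without increasing integrated squared error (Glad, Hjort, and Ushakov 2003).

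On bias itself, Rosenblatt (1956) showed that nonnegative density estimators cannot be exactly unbiased, and Terrell and Scott (1980) reduced their bias by nonlinear combinations. Derumigny and Schmidt-Hieber (2023) bounded bias from below under a constraint on variance; we impose no such constraint. The closest work is the theory of Bernoulli factories (Keane and O'Brien 1994; Nacu and Peres 2005) and of nonnegative unbiased estimators of functions of a mean (Jacob and Thiery 2015). From it we borrow one theorem, and the series and product devices for estimating reciprocals and exponentials. Canonne, Gouleakis, and Rubinfeld (2018) studied the correction of samples from discrete distributions, and multiple collisions are a familiar tool in distribution testing (e.g., Valiant 2011). To our knowledge, the minimax bias of bona fide estimators has not been determined before in any Wicksell-type problem.

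Section 2 describes the estimators, Section 3 works through an example, and Section 4 states the results. Proofs are in the Appendix.

## 2. METHODOLOGY

### 2.1 The Model and Explicit Inversion

We observe independent profile radii $Y_1,\ldots,Y_n$ with density $g$, where
$$(\mu+m)g=\mu f+Wf,\qquad Wf(y)=y\int_y^\infty(x^2-y^2)^{-1/2}f(x)\,dx,\tag{1}$$
$\mu\ge0$ is known, and $m=\int xf(x)\,dx$ is unknown. The probability mentioned in Section 1 is $p=\mu f/(\mu f+Wf)$.

Put $\lambda=\mu f/(\mu+m)$ if $\mu>0$, and $\lambda=f/m$ if $\mu=0$. The classical inversion formulas (Jakeman 1984; Feuerverger and Hall 2000, secs. 2.2–2.4) state that $\int\alpha\lambda=\int(L\alpha)g$ for smooth $\alpha$ with compact support in $(0,\infty)$, where
$$L\alpha(y)=\begin{cases}\alpha(y)-\int_0^yR(x,y)\alpha(x)\,dx,&\mu>0,\\[2pt] (2/\pi)\int_0^y(y^2-x^2)^{-1/2}\alpha'(x)\,dx,&\mu=0.\end{cases}\tag{2}$$
Here $R(x,y)=\mu^{-1}x(y^2-x^2)^{-1/2}\{1-su(s)\}$, with $s=\{2\pi(y^2-x^2)\}^{1/2}/(2\mu)$ and $u(s)=e^{s^2/2}\int_s^\infty e^{-t^2/2}dt$. We need only the fact that $0\le1-su(s)\le1$.

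Let $K$ be a smooth kernel supported in $[-1,1]$, with unit integral and with moments of orders $1,\ldots,d$ equal to 0, for a large fixed $d$. Put $K_h=h^{-1}K(\cdot/h)$ and $\ell_{x,h}=L\{K_h(x-\cdot)\}$. The explicit estimator
$$\tilde\lambda_h(x)=n^{-1}\sum_i\ell_{x,h}(Y_i)\tag{3}$$
has mean $K_h*\lambda$. Its bias tends to 0 with $h$, for fixed $n$.

The constructions that follow are designed to minimize bias alone. They are very rough, and we do not propose them as estimators to be plotted. Each uses a bounded number of independent Poisson processes of intensity $ng$, and estimates a multiple of $\lambda$. Lemma 2 converts them into bona fide estimators based on $n$ observations.

### 2.2 Bona Fide Estimation in the Thick-Slice Case

Write $\lambda=g-q$, where $q=Wf/(\mu+m)=(1-p)g$. The function $q$ is easy to estimate. The difficulty is that a nearly unbiased estimator of $g$ is 0 at most points, so that subtracting $q$ makes it negative. Our remedy is the relation
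$$(1-k^{-1})v+k^{-1}t^kv^{1-k}=t+O\{(t-v)^2\},\tag{4}$$
valid for $t$ and $v$ in a compact subset of $(0,\infty)$. Take $t$ to be a very local average of $g$, and $v$ a coarser approximation. The first term on the left exceeds $q$ when $p>1/k$, and the second can be estimated by a nonnegative count of clusters.

Specifically, let $h=c_0n^{-k/(k-1)}$ for a small constant $c_0$, and let a bar denote averaging over $[x-h,x+h]$. Let $N(x)$ be the number of points of a Poisson process $\mathcal N$ in this window. For a large constant $k'$, put
$$\Psi(x)=(2nh)^{-k}N(x)\{N(x)-1\}\cdots\{N(x)-k+1\}\,I\{N(x)\le k'\}.$$
This estimates $\bar g(x)^k$.

Let $V(x)$ and $Q(x)$ be bounded estimators of $\bar g(x)$ and $\bar g(x)-\lambda(x)$, constructed in the Appendix, and put $v=EV$. Given independent copies $V_1,V_2,\ldots$ of $V$ and an independent pilot estimator $P$ of $v$, define
$$U=P^{-1}\sum_{j=0}^{r-1}\prod_{i=1}^j(1-V_i/P),\qquad\text{so that}\qquad E(U\mid P)=v^{-1}\{1-(1-v/P)^r\}.\tag{5}$$

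It remains to keep the total mass bounded without creating bias. Let $A$ be the indicator that no interval of length $2h$ contains $k$ points of $\mathcal N$. Let $A_x$ be the same indicator, computed after the points in $[x-h,x+h]$ have been replaced by those of an independent copy of $\mathcal N$. With $V$, $Q$, and $k-1$ copies of $U$ computed from further independent processes, our estimator is
$$\hat\lambda(x)=A\{(1-k^{-1})V(x)-Q(x)\}+k^{-1}A_x\Psi(x)U_1(x)\cdots U_{k-1}(x).\tag{6}$$

### 2.3 Bona Fide Estimation in the Thin-Slice Case

When $\mu=0$ we replace the power in (4) by an exponential. Let $h=\Gamma(n\log n)^{-1/2}$, $H=n^{-1/3}$, and $w=n^{-1/6}$. For large constants $\Gamma$ and $t$, put
$$\varphi_x(y)=\{\ell_{x,h}(y)-\ell_{x,H}(y)\}I(|y-x|\le w),\qquad Z(x)=\prod_i\{1+t\varphi_x(Y_i)/n\}.\tag{7}$$
Then $t^{-1}(Z-1)$ estimates the fine detail $K_h*\lambda-K_H*\lambda$, and it is bounded below by $-1/t$. We add it to the coarse estimator $\tilde\lambda_H$.

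## 3. NUMERICAL PROPERTIES

We report no simulations, but the rates in Section 4 can be evaluated exactly in an example. Let $f_0(x)$ be proportional to $x(50^2-x^2)^2$ on $[10,50]$, continued smoothly and positively down to $x=5$, and 0 elsewhere. Take $\beta=2$ and $J=[14,45]$. A beta integral gives
$$Wf_0(y)/f_0(y)=\tfrac8{15}(50^2-y^2)^{1/2}$$
on $J$. The maximum of this ratio is $\mu_0=25.6$.

| Slice thickness | Cluster size $k$ | Order of minimax bias |
|---|---|---|
| $2\mu>51.2$ | 2 | $n^{-4}$ |
| $25.6<2\mu\le51.2$ | 3 | $n^{-3}$ |
| $51.2/3<2\mu\le25.6$ | 4 | $n^{-8/3}$ |
| $12.8<2\mu\le51.2/3$ | 5 | $n^{-5/2}$ |
| $2\mu=0$ | – | $(n\log n)^{-1}$ |

Increasing the thickness from 26 to 51 leaves the order unchanged, whereas increasing it from 51 to 52 gains a factor of $n$. If $J$ is enlarged to $[2,45]$, and the model allows radii down to 1, the order becomes $n^{-2/5}$ for every $\mu>0$.

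## 4. THEORETICAL PROPERTIES

Fix $\beta>0$, $0<x_1<x_2<\infty$, and a nondegenerate compact interval $J\subset(x_1,x_2)$. Write $\beta=j+s$, with $j$ an integer and $0<s\le1$. Let $\|f\|_\beta$ be the sum of the supremum norms of $f,\ldots,f^{(j)}$ and the $s$-Hölder seminorm of $f^{(j)}$, all taken over the real line. Let $\mathcal D$ be the class of densities that vanish outside $[x_1,x_2]$ and have $\|f\|_\beta<\infty$. Given $f_0\in\mathcal D$ and $\varepsilon>0$, define
$$\mathcal F=\{f\in\mathcal D:\|f-f_0\|_\beta\le\varepsilon\},\qquad B_n=\inf_{\hat f}\,\sup_{f\in\mathcal F}\int_J|E_f\hat f-f|,$$
where the infimum is over all bona fide estimators based on $Y_1,\ldots,Y_n$. We write $a_n\asymp b_n$ if $a_n/b_n$ is bounded away from 0 and $\infty$ for large $n$.

Without the bona fide requirement, the bias could be made $O(n^{-D})$ for any $D$. One would multiply (3), with $h=n^{-D/\beta}$, by an independent estimator of $1/\int\lambda$ of the form (5).

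### 4.1 Thick Slices

For integers $k\ge2$, put
$$\gamma_k=\beta+\frac{\min\{\beta,(2\beta+2)/3\}}{k-1}.$$

**Theorem 1.** Assume that $\mu>0$ and that $f_0>0$ on $J$. Let $\mu_0=\max_J(Wf_0/f_0)$ and $k=\lfloor\mu_0/\mu\rfloor+2$. Then, for all sufficiently small $\varepsilon>0$,
$$B_n\asymp n^{-\gamma_k}.$$

Since $1/p=1+Wf/(\mu f)$, this $k$ is the integer described in Section 1. The exponent takes its largest value as soon as $p>1/2$ throughout $J$, and no further finite increase in thickness improves it. As $\mu\downarrow0$ it descends through infinitely many steps to $\beta$. The change of form at $\beta=2$ occurs because a cluster acts as a nonnegative kernel, which has order at most 2.

The estimator need not know $f_0$.

**Corollary.** Let $\mu>0$, $k\ge2$, $p_1>1/k$, and $C_1,C_2>0$. There is a bona fide estimator with $\int_J|E_f\hat f-f|=O(n^{-\gamma_k})$, uniformly over all $f\in\mathcal D$ such that $\|f\|_\beta\le C_1$, and $f\ge C_2$ and $p\ge p_1$ on $J$.

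### 4.2 Thin Slices

**Theorem 2.** Assume that $\mu=0$ and that $f_0>0$ on $J$. Then, for all sufficiently small $\varepsilon>0$,
$$B_n\asymp(n\log n)^{-\beta/2}.$$

The exponent is half the limit of the thick-slice exponents. The logarithm works in the statistician's favor, because an optimal estimator exploits the most extreme local fluctuations in the data.

### 4.3 Densities With Gaps

**Theorem 3.** Assume that $\mu>0$, that $f_0=0$ on a nondegenerate interval $I\subseteq J$, and that $f_0$ has positive mass to the right of $I$. Then, for every $\varepsilon>0$,
$$B_n\asymp\inf_{\hat f}\sup_{f\in\mathcal F}E_f\int_J|\hat f-f|\asymp n^{-\beta/(2\beta+1)},$$
where the infimum is again over bona fide estimators.

Feuerverger and Hall (2000) assume two derivatives and a support bounded away from 0. If the lower endpoint of that support is unknown and $J$ extends below it, Theorem 3 applies with $\beta=2$. The worst-case bias of their implicit estimator is then at least of order $n^{-2/5}$, however the binwidth is chosen, and no other bona fide method does better.

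## APPENDIX: PROOFS

### Preliminaries

The positive constants $c$ and $C$ may change from line to line, and bounds are uniform in $x$ and $f\in\mathcal F$. We call a term *negligible* if it is $O(n^{-2\beta})$; note that $\gamma_k\le2\beta$. To *clip* a variable to an interval is to replace it by the nearest point of that interval. Auxiliary randomization is allowed, since averaging over it preserves both the mean and the bona fide property.

Since $Wf(y)=y\int_1^\infty f(ys)(s^2-1)^{-1/2}ds$, the functions $g$ and $q$ have bounded $\beta$-Hölder norms on $[x_1,x_2]$. They are also bounded on $(0,\infty)$ and depend continuously on $f$ in the supremum norm. For $x\in[x_1,x_2]$, $y\le x_2$, and small $h$, (2) gives
$$\begin{aligned}|K_h(x-y)-\ell_{x,h}(y)|&\le C(h+|y-x|)^{-1/2}&&(\mu>0),\\ |\ell_{x,h}(y)|&\le C(h+|y-x|)^{-3/2}&&(\mu=0).\end{aligned}\tag{A.1}$$
For the second bound, integrate by parts when $y>x+2h$.

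**Lemma 1.** Let $S=\sum_i\phi(Y_i)$ be a sum over a Poisson process, with $|\phi|\le b$ and $\operatorname{var}S\le s^2$.

(a) Given $\eta,c>0$, there is $b_0>0$ such that, if $b\le b_0$ and $s^2=O(n^{-c})$, then clipping $S$ to an interval containing $[ES-\eta,ES+\eta]$ changes its mean negligibly.

(b) For any $O(n^2)$ such sums, $\{E\max_j(S_j-ES_j)^2\}^{1/2}\le C\{s(\log n)^{1/2}+b\log n\}$.

*Proof.* Bennett's inequality gives $P(|S-ES|>t)\le2\{es^2/(b_0t)\}^{t/b_0}$. Integrating over $t>\eta$ proves (a). Part (b) follows from Bernstein's inequality and a union bound. ∎

**Lemma 2.** Let $\tau_n$ be $n^{-\gamma_k}$ or $(n\log n)^{-\beta/2}$. Let $J_1\subset(x_1,x_2)$ be a compact interval containing $J$ in its interior, with $\inf_{\mathcal F}\int_{J_1^c}f>0$. Suppose that from a bounded number of independent Poisson processes of intensity $ng$ we can construct $\hat\lambda\ge0$ on $J_1$ and $A\in\{0,1\}$ such that
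$$\kappa\equiv EA\ge\tfrac12,\qquad\int_{J_1}\hat\lambda\le C,\qquad\int_{J_1}|E\hat\lambda-\kappa\lambda|\le C\tau_n.$$
Then $B_n=O(\tau_n)$.

*Proof.* Take a smooth $\zeta$ with $I_J\le\zeta\le I_{J_1}$, and a density $f_*$ vanishing on $J_1$. Let $\alpha$ be smooth, compactly supported in $(0,\infty)$, and equal to $1-\zeta$ on $[x_1,x_2]$. From a new process compute $n^{-1}\sum L\alpha(Y_i)$, and clip it to $[0,C]$ to obtain $\hat t$. By Lemma 1(a), $E\hat t$ differs negligibly from $\int(1-\zeta)\lambda$.

For a small constant $c$, the function $\hat\nu=c(\zeta\hat\lambda+A\hat tf_*)$ is nonnegative and has integral at most 1. Its mean is within $C\tau_n$, in $L^1$, of a multiple of the density
$$f^\circ=\zeta f+f_*\int(1-\zeta)f.$$
The multiplier is bounded away from 0, and $f^\circ=f$ on $J$.

Construct independent versions $\hat\nu_r$, for $r\le n^{1/4}$, with $n$ replaced by $n_r=cn/r^2$. Put $s_r=\int\hat\nu_r$ and
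$$\hat f=\sum_r\hat\nu_r\prod_{i<r}(1-s_i)+f_*\prod_i(1-s_i).$$
This is a density. Its mean is a convex combination of the densities $E\hat\nu_r/Es_r$, with weights at most $(1-c)^{r-1}$, and of $f_*$, with negligible weight. Hence
$$\int|E\hat f-f^\circ|\le C\sum_r(1-c)^r\tau_{n_r}+Cn^{-2\beta}\le C\tau_n.$$
If the constant in $n_r$ is small, all of the processes together contain at most $n$ points, except with exponentially small probability. They can therefore be formed from the $n$ observations, with $\hat f=f_*$ on the exceptional event. ∎

We next set up the lower bounds. Let $I\subseteq J$ be a compact interval with positive $f_0$-mass to its right. Place $M=\lfloor|I|/(4H)\rfloor$ adjacent windows $[y_j-2H,y_j+2H]$ in $I$. For any function $\psi$, write $\psi_j(x)=\psi\{(x-y_j)/H\}$. If $\psi$ is bounded and supported in $[-2,2]$, then $W\psi_j$ vanishes to the right of $I$, and
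$$|W\psi_j(y)|\le CyH^{1/2}(1+|y-y_j|/H)^{-1/2}.\tag{A.2}$$
If $\int\psi=0$, the last exponent improves to $-3/2$, as is seen by subtracting the value of $(x^2-y^2)^{-1/2}$ at $x=y_j$ when $y<y_j-4H$.

We perturb $f_0$ on $I$ to obtain a function $\tilde f\ge0$, and put $f=\tilde f/\int\tilde f$ and $G=\mu\tilde f+W\tilde f$. The mass to the right of $I$ ensures that
$$cy\le G(y)\le C\qquad(0<y\le\sup I).\tag{A.3}$$
We take the data to be a Poisson process of intensity $n'G$, where $n'=Cn$ is large enough that $n'\int G\ge2n$. Except with exponentially small probability, we can select $n$ of its points at random and apply any given estimator to them. It therefore suffices to bound from below the maximal bias $B$ of a bona fide $\hat f$ in this model.

Suppose now that $f_0>0$ on $I$. Given at most three smooth functions $\psi^{(l)}$ supported in $[-2,2]$, and independent symmetric signs $\sigma_{jl}$, take
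$$\tilde f=f_0+\delta\sum_{j,l}\sigma_{jl}\psi_j^{(l)},\qquad\delta=c_1H^\beta.$$
For small $c_1$ and large $n$, the resulting $f$ lies in $\mathcal F$. Let $X$ be drawn from $\hat f$, and let $E$ average over the signs, the data, and $X$.

**Lemma 3.** Suppose that $1/H=O(n^2)$, and that either $\mu>0$ and $H\le n^{-1}$, or $\mu=0$, $H\le n^{-1/2}$, and each $\int\psi^{(l)}=0$. Let $\psi$ be one of the $\psi^{(l)}$, and put
$$\phi_j=\mu\psi_j+W\psi_j,\qquad S_j=\sum_i\frac{\phi_j(Y_i)}{G(Y_i)}-n'\int\phi_j.$$
Then, for each bounded function $a$ supported in $[-1,1]$,
$$MH\int a\psi=E\sum_ja_j(X)S_j+O(B/\delta+H^{1/2}+\delta\log^2n).$$

*Proof.* Write $\sigma_j$ for the sign attached to $\psi_j$. The $a_j$ have disjoint supports in $J$, and $E\int|\tilde f-f|=E|\int\tilde f-1|\le C\delta H^{1/2}$. Therefore
$$E\sum_j\sigma_ja_j(X)=\delta MH\int a\psi+O(B+\delta H^{1/2}).\tag{A.4}$$

Given the data and the other signs, $\sigma_j$ is independent of $X$ and has mean $\tanh(\Lambda_j/2)$. Here $\Lambda_j$ is the log-likelihood ratio of $\sigma_j=1$ against $\sigma_j=-1$. With $w_j=\phi_j/G$,
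$$\tfrac12\Lambda_j=-\tfrac12\sigma_j\sum_i\log\{1-2\sigma_j\delta w_j(Y_i)\}-\delta n'\int\phi_j.$$
By (A.2) and (A.3), $|w_j|\le C$ and $n'\int w_j^2G\le C$. Since $\tanh$ is Lipschitz and $|\tanh z-z|\le z^2$,
$$|\tanh(\Lambda_j/2)-\delta S_j|\le C\delta^2\Big\{\sum_iw_j(Y_i)^2+S_j^2\Big\}.$$
By Lemma 1(b), applied conditionally on the signs, the maximum over $j$ of the right side has mean $O(\delta^2\log^2n)$. Substitute into the left side of (A.4) and divide by $\delta$. ∎

### Proof of Theorem 1

**Upper bound.** Let $g_0$ and $q_0$ correspond to $f_0$, and put $\tau_n=n^{-\gamma_k}$. Since $\mu_0<(k-1)\mu$, we have $q_0<(1-k^{-1})g_0$ on $J$. Choose $J_1$ as in Lemma 2, and $0<\eta\le1/7$, so that $f_0>0$ on $J_1$ and
$$(1-k^{-1})(1-\eta)g_0\ge q_0+\eta\quad\text{on }J_1.\tag{A.5}$$
Take $\varepsilon$ so small that $|g-g_0|\le\eta g_0/4$ and $|q-q_0|\le\eta/4$ on $J_1$. Fix $x\in J_1$, and let $\mathcal I=[(1-\eta)g_0(x),(1+\eta)g_0(x)]$.

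*Step 1: There is an estimator $V\in\mathcal I$ whose mean satisfies $(v-\bar g)^2\le C\tau_n$.*

If $\gamma_k<2\beta$, let $b=n^{-\gamma_k/(2\beta)}$ and clip $n^{-1}\sum\bar K_b(x-Y_i)$ to $\mathcal I$. Before clipping, the mean is $K_b*\bar g=\bar g+O(b^\beta)$. The summands and the variance are $O\{(nb)^{-1}\}$, so Lemma 1(a) applies.

Otherwise $k=2$ and $\beta\le2$. We use Theorem 2 and Proposition 21 of Nacu and Peres (2005). These state that if $F$ is real analytic on a closed subinterval of $(0,1)$, with values in $(0,1)$, then an $F(\theta)$-coin can be simulated from a random number $T$ of independent $\theta$-coins, and $T$ has exponential tails uniformly in $\theta$. Take
$$F(\theta)=\frac{-\log\theta-1+\eta}{2\eta}\quad\text{on }\{|\log\theta+1|\le\eta/2\},\qquad\theta=e^{-g(x)/g_0(x)}.$$

For $r\le n^{1/4}$, form independent Poisson processes of intensities $n_rg$, where $n_r=n/r^2$. Let $\xi_r$ indicate that the $r$th process has no point within $\{2n_rg_0(x)\}^{-1}$ of $x$. The window is symmetric and $\beta\le2$, so $E\xi_r=\theta+O(n_r^{-\beta})$.

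Run the simulation on the $\xi_r$, and call the output $\xi$, with $\xi=0$ if the simulation has not stopped. Coupling each $\xi_r$ with a true $\theta$-coin gives
$$|E\xi-F(\theta)|\le C\sum_rP(T\ge r)n_r^{-\beta}+P(T>n^{1/4})=O(n^{-\beta}).$$
Thus $V=g_0(1-\eta+2\eta\xi)$ has mean $g+O(n^{-\beta})=\bar g+O(n^{-\beta})$, as required.

*Step 2: There is an estimator $U\in[0,C]$ whose mean differs negligibly from $1/v$.*

Let $P$ be the kernel estimator of $g(x)$ with bandwidth $n^{-1/2}$, clipped to $\mathcal I$. By Rosenthal's inequality and Step 1, $E|P-v|^r=O(n^{-cr})$ for each fixed $r$, with $c$ not depending on $r$. Use (5) with $r$ large. Since $|1-V_i/P|\le1/3$, we have $1/2\le PU\le3/2$.

*Step 3: There is an estimator $Q\in[q_0-\eta,q_0+\eta]$ with $EQ=\bar g-\lambda+O(\tau_n)$.*

Let $\Gamma$ be a large constant, let $b=\Gamma n^{-2}$, and put
$$Q_1=n^{-1}\sum_i\{K_b(x-Y_i)-\ell_{x,b}(Y_i)\}.$$
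Its mean is $K_b*q=q+O(n^{-2\beta})$. By (A.1), its summands are at most $C\Gamma^{-1/2}$ in absolute value, and its variance is $O(n^{-1}\log n)$.

If $\beta\le2$, then $\bar g-g=O(h^\beta)=O(\tau_n)$, and we put $Q_2=0$. If $\beta>2$, let $H=\Gamma(h^2/n)^{1/3}$ and
$$Q_2=n^{-1}\sum_i(\bar K_H-K_H)(x-Y_i).$$
The summands are at most $Ch^2/(nH^3)=C\Gamma^{-3}$ in absolute value, and the variance is $O(nH)=O(n^{-2/\{3(k-1)\}})$. The function
$$\bar g(x)-g(x)=\tfrac14h^2\int_{-1}^1(1-|s|)^2g''(x+hs)\,ds$$
has $(\beta-2)$-Hölder norm $O(h^2)$. Hence
$$EQ_2=K_H*(\bar g-g)=\bar g-g+O(h^2H^{\beta-2}),$$
and $h^2H^{\beta-2}\asymp\tau_n$. In either case, clip $Q_1+Q_2$ to $[q_0-\eta,q_0+\eta]$, and apply Lemma 1(a) with $\Gamma$ large.

*Step 4: The estimator (6) satisfies the conditions of Lemma 2.*

It is nonnegative by (A.5). The expected number of $k$-point subsets of $\mathcal N$ with diameter at most $2h$ is at most $Cn^kh^{k-1}=Cc_0^{k-1}$. So $\kappa=EA\ge1/2$ if $c_0$ is small.

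The first term in (6) is bounded. Suppose that the second is nonzero at two points $x$ and $x'$ with $|x-x'|>2h$. Then the cluster at $x'$ survives the replacement made at $x$, so that $A_x=0$, a contradiction. The second term is therefore supported in an interval of length $2h$, and its integral is at most $Ch(nh)^{-k}\le C$.

Finally, $A_x$ has mean $\kappa$ and is independent of $\Psi(x)$. The Poisson factorial moment formula gives $E\Psi=\bar g^k+O\{(nh)^{k'+1-k}\}$, and the remainder is negligible for large $k'$. By independence, Steps 1–3, and (4),
$$E\hat\lambda=\kappa\{(1-k^{-1})v+k^{-1}\bar g^kv^{1-k}-\bar g+\lambda\}+O(\tau_n)=\kappa\lambda+O(\tau_n).$$

**Lower bound.** We may assume that $\mu_0>(k-2)\mu$. If equality holds, add a small smooth bump to $f_0$ to the right of $J$ and renormalize. This strictly increases $Wf_0/f_0$ on $J$, and $\mathcal F$ contains a neighborhood of the new density.

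Thus $(k-1)p<1$ at some point of $J$, where $p$ is computed from $f_0$. Choose a short interval $I$ containing this point, and a constant $\rho$, so that for large $n$,
$$\mu/G\le\rho\ \text{ on }I,\qquad\vartheta\equiv(k-1)\rho\sup_If_0<1.$$
Let $h=c_0n^{-k/(k-1)}$. Put $H=h/3$ if $\beta\le2$, and $H=c_2(h^2/n)^{1/3}$ if $\beta>2$. In both cases $nH\to0$. The constants $C$ below do not depend on $c_0$ or $c_2$.

Let $\chi$ be smooth, with $I_{[-1,1]}\le\chi\le I_{[-2,2]}$, and take $\psi^{(l)}(s)=s^l\chi(s)$ for $l=0,1,2$. By (A.2), (A.3), and Lemma 1(b), the centered part of $S_j$ arising from $W\psi_j$ has expected maximum modulus $O(H^{1/2}\log n)$. Also, $n'\mu\int\psi_j=O(nH)$. Lemma 3 therefore gives
$$MH\int a\psi=E\sum_{i,j}a_j(X)\psi_j(Y_i)\frac{\mu}{G(Y_i)}+O(\Delta),\tag{A.6}$$
where $\Delta=B/\delta+nH+H^{1/2}\log n+\delta\log^2n$.

Define
$$\omega_i=\sum_jI(|X-y_j|\le H)\,\chi_j(Y_i)\,\mu/G(Y_i).$$
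Apply (A.6) first with $a=I_{[-1,1]}$ and $\psi=\chi$. Then apply it to the three pairs $(a,\psi)=(s^2,\chi)$, $(-2s,s\chi)$, and $(1,s^2\chi)$, with each $a$ restricted to $[-1,1]$, and add the results. The three left sides sum to 0, so we obtain
$$E\sum_i\omega_i=2MH+O(\Delta),\qquad E\sum_i\omega_i\frac{(Y_i-X)^2}{H^2}=O(\Delta).\tag{A.7}$$

The number of observations within $h$ of $X$ is at most $k-1+N_k$, where $N_k$ counts the $k$-point subsets of diameter at most $2h$. We have $EN_k\le Cc_0^{k-1}$. Each $\omega_i$ is at most $\rho$, and vanishes unless $X\in\bigcup_j[y_j-H,y_j+H]$. That event has probability at most $2MH\sup_If_0+B+o(1)$. Since $2MH\to|I|/2$, the first part of (A.7) yields
$$\tfrac12(1-\vartheta)|I|\le Cc_0^{k-1}+C\Delta+o(1)+E\sum_i\omega_iI(|Y_i-X|>h).\tag{A.8}$$
Fix $c_0$ so that the first term on the right is at most half the left side.

If $\beta\le2$, the last term in (A.8) is 0, because $\omega_i>0$ implies $|Y_i-X|\le3H=h$. Hence $B\ge c\delta\asymp n^{-\gamma_k}$ for large $n$.

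If $\beta>2$, then $H\ge cn^{-5/3}$ and $\delta=o(H^2)$, so $H^{1/2}\log n+\delta\log^2n=o(nH)$. Suppose that $B\le nH\delta$. Then $\Delta\le3nH\to0$. By the second part of (A.7), the last term in (A.8) is at most $C(H/h)^2nH=Cc_2^3$. For small $c_2$ this contradicts (A.8). Hence, for large $n$,
$$B>nH\delta\asymp nH^{\beta+1}\asymp n^{-\gamma_k}.\qquad∎$$

### Proof of the Corollary

The class in the corollary is compact in the supremum norm. The proof of the upper bound used only that $p>1/k$ on $J$ under $f_0$, that $\|f\|_\beta$ is bounded, and that $\sup|f-f_0|$ is less than some $\varepsilon(f_0)>0$. Cover the class by finitely many supremum-norm balls with radii $\varepsilon(f_0)/2$.

Use half of the data to select the member $\check f$ of the class whose profile distribution is closest to the empirical one in Kolmogorov distance. The map from $f$ to the profile distribution is continuous and injective, so its inverse is uniformly continuous. By the Dvoretzky–Kiefer–Wolfowitz inequality, $\sup|\check f-f|$ is less than every radius in the cover, except with exponentially small probability. Choose a ball containing $\check f$, and apply the estimator for its center to the other half of the data. ∎

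### Proof of Theorem 2

**Upper bound.** Use the notation of Section 2.3. Choose $J_1$ as in Lemma 2, and then $\varepsilon$ and $t$, so that $\lambda\ge2/t$ on $J_1$. By (A.1), the summands of $\tilde\lambda_H$ are $O(n^{-1/2})$ and its variance is $O(n^{-1/3})$. Clip it to $[1/t,C]$ to obtain $\lambda^*$. By Lemma 1(a), $E\lambda^*$ differs negligibly from $K_H*\lambda$.

For $y<x-w$, both $\ell_{x,h}(y)$ and $\ell_{x,H}(y)$ vanish. For $y>x+w$, each is a kernel smooth, evaluated at $x$, of the function $s\mapsto-(2/\pi)\,\partial_s(y^2-s^2)^{-1/2}$. By Taylor expansion they differ by $O\{(H/w)^dw^{-3/2}\}$, which is negligible for large $d$. Hence
$$\int\varphi_xg=(K_h*\lambda-K_H*\lambda)(x)+O(n^{-2\beta})=O(H^\beta).$$

By (A.1), $\sup|\varphi_x|/n\to0$ and $\int\varphi_x^2g\le Ch^{-2}$. So $Z>0$ for large $n$, and the Poisson generating functional gives $EZ(x)=\exp(t\int\varphi_xg)$. Fix an integer $r\ge12(2\beta+1)$. The same formula gives
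$$EZ(x)^r=\exp\Big[n\int\{(1+t\varphi_x/n)^r-1\}g\Big]\le\exp\{o(1)+C\Gamma^{-2}\log n\}\le2n,$$
provided that $\Gamma$ is large.

Let $\Sigma=\int_{J_1}Z$, so that $E\Sigma=|J_1|+o(1)$. Split $J_1$ into blocks of length $3w$, the last possibly shorter. The integrals of $Z-EZ$ over alternate blocks are independent, and each has $L^r$ norm at most $Cwn^{1/r}$. By the Marcinkiewicz–Zygmund and Minkowski inequalities,
$$E|\Sigma-E\Sigma|^r\le Cnw^{r/2}=Cn^{1-r/12}.$$
Thus $E\{\Sigma\,I(\Sigma>|J_1|+2)\}$ is negligible.

Now put
$$\hat\lambda=\lambda^*-t^{-1}+t^{-1}Z\,I(\Sigma\le|J_1|+2).$$
This is nonnegative and has bounded integral. In $L^1(J_1)$,
$$E\hat\lambda=K_h*\lambda+O(H^{2\beta})=\lambda+O(h^\beta).$$
Apply Lemma 2 with $A=1$.

**Lower bound.** Take $I=J$, $H=c_2(n\log n)^{-1/2}$, and a single smooth, odd, nonzero $\psi$ supported in $[-1,1]$. By the improved form of (A.2) and by (A.3), the summands of $S_j$ are at most $CH^{1/2}$ in absolute value, and its variance is at most $CnH^2$. Lemma 1(b) gives $E\max_j|S_j|\le Cc_2+o(1)$. Lemma 3 with $a=\psi$ now yields
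$$\tfrac14|I|\int\psi^2\le Cc_2+CB/\delta+o(1).$$
For small $c_2$ it follows that $B\ge c\delta\asymp(n\log n)^{-\beta/2}$. ∎

### Proof of Theorem 3

Let $H=n^{-1/(2\beta+1)}$. By (A.1),
$$E\int_{x_1}^{x_2}|\tilde\lambda_H-\lambda|\le C\{H^\beta+(nH)^{-1/2}\}.$$
Take the positive part of $\tilde\lambda_H$ on $[x_1,x_2]$ and normalize it, using any fixed density if it vanishes. The $L^1$ error of the result is at most $2\int_{x_1}^{x_2}|\tilde\lambda_H-\lambda|/\int\lambda$, so its risk is $O(H^\beta)$. Integrated bias never exceeds risk. It remains to show that $B\ge cH^\beta$.

Take $\tilde f=f_0+\delta\sum_j\theta_j\chi_j$, with $\chi$ as in the proof of Theorem 1, $\delta=c_1H^\beta$, and $\theta_j\in\{0,1,2\}$. For small $c_1$ and large $n$, we have $f\in\mathcal F$ and $1\le\int\tilde f\le2$.

Fix $j$ and all coordinates other than $\theta_j$. Let $G_t$ and $E_t$ correspond to $\theta_j=t$. Put $\phi=(G_1-G_0)/G_0$, with $\phi=0$ to the right of $I$. By (A.2) and (A.3), $0\le\phi\le C\delta$ and
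$$n'\int\phi^2G_1\le Cn\delta^2H\le1$$
for small $c_1$. Bernstein's inequality shows that, when $\theta_j=1$, the event $\sum_i\phi(Y_i)^2>2$ has probability at most $\exp(-c/\delta^2)$. Off this event, the likelihood ratios $\mathcal L_t$ with respect to $\theta_j=0$ satisfy
$$\mathcal L_1^2/\mathcal L_2=\prod_i\frac{\{1+\phi(Y_i)\}^2}{1+2\phi(Y_i)}\le e^2.$$

Let $S\in[0,1]$ be the mass that $\hat f$ gives to the $j$th window. By the Cauchy–Schwarz inequality,
$$E_1S\le e\,E_0(S\mathcal L_2^{1/2})+e^{-c/\delta^2}\le e\,(E_0S\;E_2S)^{1/2}+e^{-c/\delta^2}.\tag{A.9}$$
Put $a=\delta H\int\chi$. The true masses of the window under $t=0,1,2$ are respectively 0, at least $a/2$, and at most $2a$. If all three biases of $S$ were at most $a/200$ in absolute value, the left side of (A.9) would be at least $0.49a$ and the right side at most $0.28a$ for large $n$.

So at least one of the three biases exceeds $a/200$. Averaging over $\theta$ and summing over $j$ gives $B\ge Ma/600\asymp H^\beta$. ∎
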